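# A Width Barrier for Separable Preconditioners in Analytic Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral bias of an implicit neural representation (INR) can be attacked without changing its architecture, either by preconditioning the weights or by transforming the residual with the empirical Neural Tangent Kernel (eNTK). We prove that the usual layerwise forms of the first approach are weaker than the second. Fourier reparameterization, Adam, K-FAC, Shampoo and SOAP all use *separable* preconditioners: in each layer, a sum of Kronecker products of positive semidefinite matrices. Consider a randomly initialized network of width $m$, with fixed depth and input dimension and a standard analytic activation, on a grid of polynomial size. With high probability, no separable preconditioner equalizes more than $m^{1+o(1)}$ kernel eigenvalues, whatever its condition number. The exponent is sharp, whereas eNTK-based adjustment equalizes $m^2$ eigenvalues in exact arithmetic once there are that many samples. A corresponding barrier holds after a tiny random perturbation of any weights with quantitatively analytic preactivations. For Gaussian ReLU networks we prove a polynomial version for one-sided preconditioners.

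## 1. Introduction

An INR stores a signal as a multi-layer perceptron (MLP) that maps coordinates to values. MLPs fit slowly varying components long before fine detail, a phenomenon known as spectral bias (Rahaman et al., 2019). The established remedies change the model, through input encodings (Tancik et al., 2020) or periodic activations (Sitzmann et al., 2020).

A more recent family changes only the training. Fourier reparameterization (Shi et al., 2024) and batch normalization (Cai et al., 2024) act on the layers. Geifman et al. (2024) and Shi et al. (2025) instead transform the residual so as to balance kernel eigenvalues. Shi et al. (2025) point out that the layerwise methods come with no account of how much bias they can remove, and they obtain better results by adjusting the residual. This raises a basic question. Could a better reparameterization, or a better layerwise optimizer, do everything that residual adjustment does?

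The infinite-width limit cannot distinguish the two. Once the width $m$ exceeds the number of samples $N$, whitening one layer already flattens the whole spectrum. INRs are far from that limit: a Kodak image has 393,216 pixels and is typically fitted at width 256. Thus $N$ is comparable to the number of parameters and much larger than the width.

In this paper, we answer the question negatively for analytic networks in that regime. With depth and input dimension fixed, our contributions are as follows.

- For standard analytic activations and grids of polynomial size, we show that separable preconditioners equalize at most $m^{1+o(1)}$ eigenvalues at random initialization. We also give a bound near arbitrary regular weights, including trained ones.
- We show that the exponent is attained, and that eNTK-based adjustment equalizes $\min(N,m^2)$ eigenvalues. When $N=m^2$, this yields an exponential separation between stable methods in the linear dynamics model.
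- For Gaussian ReLU networks and one-sided preconditioners, we prove power-law decay beyond about $m$ eigenvalues.

## 2. Related Work

**Implicit neural representations.** Balancing kernel eigenvalues goes back to Ma and Belkin (2017), and Geifman et al. (2024) applied it to wide networks. Shi et al. (2025) made it practical for INRs by sharing a matrix computed on a sample, a method called inductive gradient adjustment (IGA). Hidekel and Raviv (2026) replace that matrix by a Fourier filter and report further gains on top of Fourier reparameterization. These works do not bound what layerwise methods could achieve.

**Spectral bias.** Infinite-width ReLU kernels have power-law spectra (Bietti and Bach, 2021). Belkin (2018) used approximation theory to obtain nearly exponential decay for smooth kernels, and our last proof step follows that idea. Such bounds concern a fixed kernel. After preconditioning they lose a factor equal to the condition number of the preconditioner, which is unrestricted here.

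**Structured preconditioning.** Karakida and Osawa (2020) show that several structured approximations match natural gradient descent at infinite width, under suitable conditions. Jiang et al. (2026) study the effect of preconditioning on spectral bias, and Li (2026) studies the geometry of Kronecker preconditioners. We know of no earlier spectral bound for deep nonlinear networks that holds over all separable preconditioners and identifies the width as the threshold.

## 3. Method

We first express both approaches in one linear model, then define separability and state the results. Formal versions and proofs are in Appendix A.

### 3.1. Connecting spectral bias with preconditioning

Let $X$ be the regular grid in $[-1,1]^d$ with $n\ge2$ points per side, and let $N=n^d$. The network has $L\ge2$ hidden layers of width $m$:
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f=a^\top h_L+b_{L+1}.$$
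Let $J$ be the matrix with columns $\nabla_\Theta f(x)$, $x\in X$, so that the eNTK is $K=J^\top J$. Let $r_t$ be the residual. We combine a preconditioner $P\succeq0$, which absorbs the learning rate, with a residual transformation $S$. The update and its linear dynamics model are
$$\Theta_{t+1}=\Theta_t-PJSr_t,\qquad r_{t+1}=(I-K_PS)r_t,\qquad K_P=J^\top PJ.$$

Preconditioning takes $S=I$. The eNTK-based adjustment takes $P=I$ and a matrix $S$ with the eigenvectors of $K$. Eigenvalues are listed in decreasing order. A method *equalizes $j$ eigenvalues* if $\lambda_j\ge\lambda_1/2>0$ for $K_PS$.

### 3.2. Separable Preconditioners

Put $\tilde h_l=(h_l,1)$ and $\delta_l=\partial f/\partial z_l$. The gradient of $f$ in $(W_l,b_l)$ is $\delta_l\otimes\tilde h_{l-1}$. We call $P$ **separable** if it is block diagonal across layers and
$$P_l=\sum_s A_s\otimes B_s,\qquad A_s,B_s\succeq0,\qquad 2\le l\le L. \tag{1}$$
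The blocks of the first layer and the output layer may be any positive semidefinite matrices. The number of terms is unrestricted, and $P$ may depend on the weights, the labels and the training history.

| Method | Form of a layer's block |
|---|---|
| Reparameterization $W=\Lambda F$ with fixed $F$ (Shi et al., 2024) | $I\otimes F^\top F$ |
| Centering, rescaling or whitening of layer inputs (cf. Lange et al., 2022) | $I\otimes B$ |
| Adam and other diagonal methods | $\sum_{i,j}d_{ij}\,e_ie_i^\top\otimes e_je_j^\top$ |
| K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) | $A\otimes B$ |
| SOAP (Vyas et al., 2025) | $\sum_{i,j}d_{ij}\,u_iu_i^\top\otimes v_jv_j^\top$ |
| Neuronwise natural gradient | $\sum_i e_ie_i^\top\otimes B_i$ |

### 3.3. Theoretical Analysis

Our main result covers a class of *admissible* analytic activations. It includes sine, tanh, sigmoid, softplus, SiLU, GELU, the Gaussian and the real Gabor wavelet.

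**Theorem 3.1 (informal).** *Fix $d$, $L$ and an admissible activation, and let $N$ be at most polynomial in $m$. At a standard random initialization, with high probability, every separable $P$ satisfies*
$$\lambda_j(K_P)\le \exp\!\Big(-\frac{c\,j^{1/d}}{\sqrt{\log m}}\Big)\lambda_1(K_P)\qquad\text{for all } j\ge m\,e^{C\sqrt{\log m}}.$$

The formal version also applies after a small Gaussian perturbation of arbitrary weights. Its threshold depends on the analyticity radius and size of the preactivations, and only polylogarithmically on the inverse noise level. It can therefore be applied at each step of a slightly noisy training run whose iterates remain regular, even far from initialization.

**Theorem 3.2 (informal).** *For a non-polynomial analytic activation and almost all weights, some separable preconditioner equalizes $\min(N,m+1)$ eigenvalues. Some eNTK-based adjustment equalizes at least $\min(N,m^2+1)$.*

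Thus, in the setting of Theorem 3.1, width $\sqrt N$ suffices to flatten the spectrum by residual adjustment, whereas separable preconditioning needs width $N^{1-o(1)}$.

The reason for the barrier is that (1) builds $K_P$ from products $(u^\top\delta_l)(v^\top\tilde h_{l-1})$. We show that each factor behaves like a polynomial of degree about $m^{1/d}$, however $u$ and $v$ are chosen. Multiplication only adds degrees, so the products still occupy about $m$ dimensions. The remaining directions of the tangent space arise from cancellation *between* products, which (1) cannot exploit.

The difficult factor is $u^\top\delta_l$. Resampling one neuron changes every backpropagated feature, so there is no independence to use. We show instead that if $u^\top\delta_l$ nearly vanishes at typical weights, then all its parameter derivatives lie near the $m$-dimensional span of $\delta_l$. A single neuron, with $m$ weights and a bias, supplies $m+1$ independent derivatives, which is a contradiction.

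For ReLU, an elementary argument gives a barrier on a polynomial scale.

**Theorem 3.3 (informal).** *Fix $d$ and $L$, and let $N$ be at most polynomial in $m$. For a ReLU network at Gaussian initialization, with high probability, every separable $P$ whose blocks in (1) have the form $I\otimes B_l$ satisfies*
$$\lambda_j(K_P)\le C(\log m)^{2d+2}(m/j)^{1+1/d}\,\lambda_1(K_P)\qquad\text{for all }j.$$

Up to logarithms, this is the profile obtained by balancing the top $m$ eigenvalues of a kernel with the usual ReLU decay $j^{-1-1/d}$.

### 3.4. Scope

**Precision.** The results are asymptotic in $m$ and assume exact arithmetic. The adjustment in Theorem 3.2 uses the full eNTK, and at initialization it needs exponentially large gains to reach $m^2$ modes. We do not claim that the sampled matrix of IGA attains this number.

**Methods not covered.** We do not treat preconditioners that couple layers, which includes differentiation through batch statistics. We also do not treat simultaneous use of $P$ and $S$, or two-sided preconditioners for ReLU.

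## 4. Analysis on Simple Function Approximation

Spectral bias is usually measured by fitting sinusoids, so we translate the barrier into iteration counts for that task. The formal version of Theorem 3.1 provides an analyticity radius $\rho$ and a threshold $k_0$. For each integer $k\ge k_0$, it gives one subspace of dimension less than $2k^d$, with orthogonal projection $\Pi_k$, such that
$$\operatorname{tr}\big((I-\Pi_k)K_P\big)\le e^{-c\rho k}\lambda_1(K_P)\qquad\text{for every separable }P. \tag{2}$$

**Corollary 4.1.** *Freeze $J$ at weights satisfying (2). Let $r_{t+1}=r_t-K_{P_t}\bar r_t$, where the separable $P_t$ and the vectors $\bar r_t$ are chosen adaptively subject to*
$$\|K_{P_t}\|\,|\bar r_t|\le\Gamma|r_0|.$$
*In any orthonormal basis of $\mathbb R^N$, all but at most $4k^d$ choices of the basis vector $r_0$ need at least $e^{c\rho k/2}/(5\Gamma)$ steps to halve the residual.*

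Preconditioned descent with $\bar r_t=r_t$ and $\|K_{P_t}\|\le2$ satisfies the hypothesis with $\Gamma=2$. Momentum corresponds to taking $\bar r_t$ to be an average of past residuals.

*Proof.* By (2),
$$\|(I-\Pi_k)K_P\|\le\|(I-\Pi_k)K_P^{1/2}\|_F\,\|K_P\|^{1/2}\le e^{-c\rho k/2}\|K_P\|.$$
For a unit vector $r_0$, this gives $|r_t|\ge|(I-\Pi_k)r_0|-t\Gamma e^{-c\rho k/2}$. The sum of $|\Pi_kr_0|^2$ over the basis is less than $2k^d$. Hence all but at most $4k^d$ basis vectors have $|(I-\Pi_k)r_0|\ge1/\sqrt2$. Finally, $1/\sqrt2-1/2>1/5$. ∎

For example, take $N=m^2$ in the setting of Theorem 3.1, and $k=\lfloor(N/400)^{1/d}\rfloor$. For large $m$, at least 99% of the discrete Fourier modes need $\exp(cm^{2/d}/\sqrt{\log m})$ stable separable steps. In the same linear model, $S=K^{-1}$ fits every mode in one step.

## 5. Conclusion

For deep analytic networks on low-dimensional grids, separable preconditioning typically removes spectral bias on about as many modes as there are neurons. Residual adjustment reaches a number of modes proportional to the number of parameters. No choice of basis or Kronecker factors closes this gap. The corresponding question for two-sided preconditioners of ReLU networks remains open.

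## References

- Belkin, M. Approximation beats concentration? An approximation view on inference with smooth radial kernels. COLT, 2018.
- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- Cai, Z., et al. Batch normalization alleviates the spectral bias in coordinate networks. CVPR, 2024.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- Edelman, A. and Kostlan, E. How many zeros of a random polynomial are real? Bull. AMS, 1995.
- Geifman, A., Barzilai, D., Basri, R. and Galun, M. Controlling the inductive bias of wide neural networks by modifying the kernel's spectrum. TMLR, 2024.
- Gupta, V., Koren, T. and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- Hidekel, I. N. and Raviv, D. Fast INR training by NTK preconditioning without the NTK. arXiv:2612.31098, 2026.
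- Jiang, S., Voronin, A., Cyr, E. and Southworth, B. On the convergence behavior of preconditioned gradient descent toward the rich learning regime. arXiv:2601.03162, 2026.
- Karakida, R. and Osawa, K. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS, 2020.
- Lange, S., Helfrich, K. and Ye, Q. Batch normalization preconditioning for neural network training. JMLR, 2022.
- Levin, B. Ya. *Lectures on Entire Functions.* AMS, 1996.
- Li, Z. Structured preconditioning in affine-invariant geometry: Projection, certificates, and Kronecker separation. arXiv:2607.12286, 2026.
- Ma, S. and Belkin, M. Diving into the shallows: A computational perspective on large-scale shallow learning. NeurIPS, 2017.
- Madden, L. Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons. arXiv preprint, 2024.
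- Martens, J. and Grosse, R. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- Rahaman, N., et al. On the spectral bias of neural networks. ICML, 2019.
- Sankar, A., Spielman, D. and Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.
- Shi, K., Zhou, X. and Gu, S. Improved implicit neural representation with Fourier reparameterized training. CVPR, 2024.
- Shi, K., Chen, H., Zhang, L. and Gu, S. Inductive gradient adjustment for spectral bias in implicit neural representations. ICML, 2025. arXiv:2410.13271.
- Sitzmann, V., et al. Implicit neural representations with periodic activation functions. NeurIPS, 2020.
- Tancik, M., et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
- Vyas, N., et al. SOAP: Improving and stabilizing Shampoo using Adam for language modeling. ICLR, 2025.
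- Wegner, F. Bounds on the density of states in disordered systems. Z. Phys. B, 1981.

# Appendix

Section A.1 gives the assumptions and quoted results, and Section A.2 proves three analytic lemmas. Sections A.3–A.5 state and prove the formal theorems.

## A. Theoretical Analysis

### A.1. Analysis framework

Fix $d\ge1$, $L\ge2$ and $\sigma$, and let $m\ge\max(d,2)$. Positive constants $C,c$ depend only on $d,L,\sigma$ and may change from line to line. In statements about initialization they may also depend on the constant $C_1$ below.

**Activations.** We call $\sigma$ *admissible* if it is real on $\mathbb R$, is holomorphic with bounded derivative on $|\operatorname{Im}z|<1$, and satisfies
$$|\sigma^{(s)}(0)|+|\sigma^{(s+1)}(0)|\ge(2s)^{-Cs}\qquad(s\ge1). \tag{3}$$
For sine, the Gaussian and GELU, (3) follows from the Taylor series. The odd derivatives of tanh at $0$ are nonzero integers, which also gives (3) for sigmoid, softplus and SiLU. For $e^{-z^2}\cos\omega z$, all contributions to a given even coefficient have the same sign.

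**Regular weights.** Let $U_\rho\subset\mathbb C^d$ consist of the points whose coordinates all lie at distance less than $\rho$ from $[-1,1]$. For $0<\rho\le1\le Z$, we call $\Theta$ *$(\rho,Z)$-regular* if every preactivation satisfies
$$|\operatorname{Im}z_{l,j}|\le1/4\ \text{ on }U_\rho,\qquad |z_{l,j}(0)|\le Z.$$
The condition on one layer makes the next layer holomorphic on $U_\rho$.

**Initialization.** A *standard initialization* has independent centered Gaussian or uniform entries. For a fixed $C_1$, their standard deviations are at least $m^{-C_1}$. They are at most $C_1/\sqrt{\text{fan-in}}$ for weights and at most $C_1$ for biases.

**Quoted results.**

1. *Cartan's estimate* (Levin, 1996, Lecture 11). Let $F$ be holomorphic on $|z-z_0|\le2er$, with $F(z_0)\ne0$ and $|F|\le M|F(z_0)|$. For $0<\eta\le1/2$, we have $|F|\ge|F(z_0)|M^{-C\log(1/\eta)}$ on $|z-z_0|\le r$, outside discs whose radii sum to at most $\eta r$.
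2. *Carbery and Wright (2001).* A nonzero real polynomial $p$ of degree at most $k$ in a Gaussian vector satisfies $\Pr(|p|\le\eta^k\|p\|_{L^2})\le Ck\eta$.
3. *Edelman and Kostlan (1995).* Let $\omega$ be a nonvanishing analytic curve in Euclidean space, and let $\nu$ be a standard Gaussian vector. The expected number of zeros of $\langle\nu,\omega\rangle$ on an interval is the length of $\omega/|\omega|$ divided by $\pi$.

### A.2. Basic Lemmas

**Lemma A.1.** *Let $s,Z\ge1$. Let $F$ be holomorphic on $|\operatorname{Im}z|<3/4$, with $|F|\le e^s$ there and $\max_{|z|\le1/2}|F|\ge e^{-s}$. For $0<\eta\le1/2$,*
$$|F|\ge\exp\big(-e^{CZ}s\log(1/\eta)\big)$$
*on $[-Z-1,Z+1]$, outside a set of length at most $\eta$.*

*Proof.* Start at a point attaining the maximum. Apply Cartan's estimate with $r=1/100$ and a small fixed exceptional parameter, and choose the next center outside the exceptional discs. Each such move multiplies the exponent of the lower bound by a constant. After $O(Z)$ moves, the interval is covered by discs of radius $r$ at whose centers $|F|\ge\exp(-e^{CZ}s)$. Apply the estimate once more in each disc, with parameter $\eta/(CZ)$. ∎

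Let $\mathcal H$ be the Hilbert space of real power series $F=\sum_\alpha F_\alpha x^\alpha$ with norm
$$\|F\|^2=\sum_\alpha F_\alpha^2(\rho/8)^{2|\alpha|}.$$
This equals the mean of $|F|^2$ over the torus $\mathbb T=\{x:|x_i|=\rho/8\text{ for all }i\}$. For $s\ge1$, call $F\in\mathcal H$ *$s$-controlled* if it is holomorphic on $U_\rho$, satisfies $|F|\le e^s$ there, and has $\|F\|\ge e^{-s}$.

**Lemma A.2.** *Let $F$ and $G$ be $s$-controlled.*

*(a) The product $FG$ is $Cs$-controlled.*

*(b) If $n\ge Cs/\rho$, then $\max_X|F|\ge e^{-Cs}$.*

*(c) On $[-1,1]^d$, the function $F$ is within $C\rho^{-d}e^{s-c\rho k}$ of a polynomial of degree less than $k$ in each variable.*

*Proof.* By Hölder's inequality, $\log\sum_\alpha F_\alpha^2r^{2|\alpha|}$ is convex in $\log r$. Fix $c_0\in(0,1/8)$ and compare the radii $c_0\rho$, $\rho/8$ and $\rho/2$. This gives
$$\max_{|x|_\infty\le c_0\rho}|F(x)|\ge e^{-C(c_0)s}, \tag{4}$$
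where $x$ is complex.

(a) Take a point $x$ attaining (4) with $c_0=1/16$. Its Poisson kernel on $\mathbb T$ is at least $3^{-d}$. The function $\log|F|-s$ is nonpositive and subharmonic in each variable, so
$$\log|F(x)|-s\le3^{-d}\int_{\mathbb T}(\log|F|-s).$$
Thus $\int_{\mathbb T}\log|F|\ge-Cs$, and likewise for $G$. Jensen's inequality gives $\|FG\|\ge\exp\int_{\mathbb T}\log|FG|\ge e^{-Cs}$.

(b) Put $c_0=(8e)^{-d-1}$ and $r=c_0\rho$. If $n\ge C\ell/\rho$, we can select $\ell$ equally spaced grid coordinates in $[-r,r]$ with spacing at least $r/(2\ell)$. On $|z|\le r$, the moduli of their Lagrange basis polynomials sum to at most
$$(8\ell)^{\ell-1}/(\ell-1)!\le(8e)^\ell.$$
Hermite's remainder formula on the circle of radius $\rho/2$ bounds the one-variable interpolation error by $2e^s(8c_0)^\ell$. Interpolating one variable at a time yields
$$\max_{|x|_\infty\le r}|F|\le(8e)^{d\ell}\max_X|F|+2d\,e^{s-\ell}.$$
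Choose $\ell=\lceil Cs\rceil$ so that the last term is at most half the bound in (4).

(c) The Bernstein ellipse with parameter $1+\rho/2$ lies within $\rho/2$ of $[-1,1]$. Hence the Chebyshev coefficients of $F$ are at most $2^de^s(1+\rho/2)^{-|\alpha|}$. Sum over the indices with $\max_i\alpha_i\ge k$. ∎

The next lemma replaces independence in the study of backpropagated features.

**Lemma A.3.** *Let $G(t):\mathbb R^m\to\mathcal H$ be a family of linear maps that extends holomorphically to $|t|\le2\mu$, with $\|G(t)\|\le M$ there. Let $M\ge1$ and $0<\epsilon\le1/2$. There is a continuous $\kappa\ge0$, determined at each $t$ by $G(t)$, $G'(t)$ and $\epsilon$, such that*
$$\int_{-\mu}^{\mu}\kappa(t)\,dt\le Cm\log(M/\epsilon),$$
*and every unit vector $u$ with $\|G(t)u\|\le\epsilon$ satisfies*
$$\operatorname{dist}\big(G'(t)u,\operatorname{ran}G(t)\big)\le2\epsilon\,\kappa(t).$$

*Proof.* Define the injective map $\hat Gu=(Gu,\epsilon u)$. Let $\Pi^\perp$ project onto the orthogonal complement of its range, and set
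$$\kappa=\|\Pi^\perp\hat G'\hat G^{+}\|_F,$$
where $\hat G^+$ is the pseudoinverse. If $|u|=1$ and $\|Gu\|\le\epsilon$, then
$$\operatorname{dist}(G'u,\operatorname{ran}G)\le\|\Pi^\perp\hat G'u\|\le\kappa\|\hat Gu\|\le2\epsilon\kappa.$$

To bound the integral, we may assume that $\mathcal H$ is finite dimensional. Indeed, $\kappa$ converges pointwise under increasing finite-dimensional projections, and Fatou's lemma applies.

Put $\omega=\hat Ge_1\wedge\dots\wedge\hat Ge_m$. At a given real $t$, choose a basis $u_1,\dots,u_m$ whose images under $\hat G(t)$ are orthonormal. Using this basis only multiplies $\omega$ by a constant. The component of its derivative orthogonal to $\omega$ is then a sum of $m$ orthogonal terms, with norms $\|\Pi^\perp\hat G'u_i\|$. Therefore $\kappa$ is the speed of $\omega/|\omega|$.

By the Edelman–Kostlan formula, $\int\kappa$ is $\pi$ times the expected number of zeros of $F=\langle\nu,\omega\rangle$ in $[-\mu,\mu]$. Jensen's formula bounds the number of zeros by
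$$\frac1{\log2}\Big(\frac1{2\pi}\int_0^{2\pi}\log|F(2\mu e^{i\vartheta})|\,d\vartheta-\log|F(0)|\Big).$$
We have $|\omega|\le(2M)^m$ on the disc and $|\omega(0)|\ge\epsilon^m$. The first term in parentheses therefore has expectation at most $m\log(2M)$, while $\mathbb E\log|F(0)|\ge m\log\epsilon-C$. ∎

### A.3. Proof of Theorem 3.1

Let $\mathcal V_k\subset\mathbb R^N$ be spanned by the polynomials of degree less than $k$ in each variable, together with the $(d+1)m$ rows of $J$ belonging to the first layer. Let $\Pi_k$ be its orthogonal projection.

**Theorem A.4 (formal version of Theorem 3.1).** *Let $\sigma$ be admissible.*

*(i) Let $\bar\Theta$ be $(\rho,Z)$-regular, let $0<\gamma<1$, and let $0<\tau\le\gamma(m+|\bar\Theta|)^{-C}$. Set*
$$Q=m+N+|\bar\Theta|+\rho^{-1}+\tau^{-1},\qquad k_0=\rho^{-1}e^{CZ}m^{1/d}\log^2Q.$$
*With probability at least $1-\gamma$ over $\Theta\sim\mathcal N(\bar\Theta,\tau^2I)$, the following holds. For every integer $k\ge k_0$, we have $\dim\mathcal V_k<2k^d$ and inequality (2). Consequently, every separable $P$ satisfies*
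$$\lambda_j(K_P)\le e^{-c\rho j^{1/d}}\lambda_1(K_P)\qquad\text{for }j\ge2\lceil k_0\rceil^d.$$

*(ii) Let $\Theta$ be a standard initialization, with $N\le m^{C_1}$ and $m$ sufficiently large. With probability at least $1-3/m$, the same conclusions hold with $\rho=c/\sqrt{\log m}$ and $k_0=m^{1/d}e^{C\sqrt{\log m}}$.*

*Proof.* **Step 1: preliminaries.** The activation is Lipschitz on its strip. By induction over layers, there is $\mu=(m+|\bar\Theta|)^{-C}$ such that complex perturbations of $\bar\Theta$ of norm at most $4\mu$ move each preactivation by at most $1/4$ on $U_\rho$. For these parameters, the functions
$$h_l,\qquad\delta_l,\qquad H_l=\partial^2f/\partial z_l^2$$
are jointly holomorphic in $(x,\Theta)$ and bounded by $Q^C$. By Markov's inequality, the event $\mathcal E=\{|\Theta-\bar\Theta|\le\mu\}$ has probability at least $1-\gamma/2$.

We will discard $O(Q^2)$ subsets of $\mathcal E$, each of probability at most $Q^{-C_*}$ for a sufficiently large constant $C_*$. We call these events *negligible*. Since $Q\ge1/\gamma$, their total probability is at most $\gamma/2$.

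Let $\beta=e^{CZ}$ be the factor in Lemma A.1, and put
$$R=Q^\beta,\qquad k_1=\lceil d\,m^{1/d}\rceil,\qquad T=\beta m^{1/d}\log^2Q.$$
Then $R^{k_1}\le e^{CT}$.

Write $\zeta_{l,j}=z_{l,j}(0)$. Replacing the hidden biases by these variables is a triangular change of coordinates with Jacobian one. Varying only $\zeta_{l,j}$ changes $b_{l,j}$ and the next hidden bias vector, at speed at most $Q^C$. Around any point of $\mathcal E$, the density thus changes by at most a factor $e$ over an interval of length $Q^{-C}$. This proves the following fact.

> (∗) On $\mathcal E$, the conditional density of $\zeta_{l,j}$ given all other new coordinates is at most $Q^C$.

By (3) and Cauchy's estimates, Lemma A.1 applies to $\sigma^{(s)}$ with exponent $Cs\log(2s)$. Together with (∗), it shows that, outside negligible events,
$$|\sigma'(\zeta_{l,j})|\ge R^{-C},\qquad|\sigma^{(s)}(\zeta_{l,j})|\ge e^{-CT}\quad(1\le s\le k_1). \tag{5}$$

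The distance from a column of $W_l$ to the span of the other columns is at least the modulus of a conditionally Gaussian variable of variance $\tau^2$. As in smoothed analysis (Sankar et al., 2006), we may therefore assume that the least singular values satisfy
$$s_{\min}(W_l)\ge Q^{-C}. \tag{6}$$

**Step 2: the Hessian at the origin.** Fix $l$. At $x=0$, let $D=\operatorname{diag}\sigma'(\zeta_{l,j})$, $g=\partial f/\partial h_l$ and $M=\partial^2f/\partial h_l^2$. In the new coordinates, $g$ and $M$ do not depend on $\zeta_l$.

We have $g=(\partial h_L/\partial h_l)^\top a$. The matrix here is independent of $a$, and its least singular value is at least $R^{-C}$ by (5) and (6). Since $a$ is Gaussian, $|g_j|\ge R^{-C}$ for all $j$ outside negligible events. The chain rule gives
$$\tilde H:=D^{-1}H_l(0)D^{-1}=M+\operatorname{diag}\big(g_j\psi(\zeta_{l,j})\big),\qquad\psi=\sigma''/(\sigma')^2.$$

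We use the resolvent argument behind the estimate of Wegner (1981). Suppose that $\tilde H$ has an eigenvalue in $[-\epsilon,\epsilon]$. Then $\operatorname{Im}\operatorname{tr}(\tilde H-i\epsilon)^{-1}\ge1/(2\epsilon)$, so some diagonal entry of the resolvent has modulus at least $1/(2m\epsilon)$. By the Schur complement formula, that entry equals $1/(g_j\psi(\zeta_{l,j})-\xi_j)$, where $\xi_j\in\mathbb C$ does not depend on $\zeta_{l,j}$. Hence
$$|F_j(\zeta_{l,j})|\le R^C\epsilon,\qquad\text{where }F_j=\frac{g_j\sigma''-\xi_j(\sigma')^2}{|g_j|+|\xi_j|}.$$

The functions $\sigma''$ and $(\sigma')^2$ are linearly independent. Otherwise $1/\sigma'$ would be a real affine function, so $\sigma'$ would be constant or have a real pole. By compactness, Lemma A.1 applies to every $F_j$ with a constant exponent. By (∗), the displayed event is negligible for $\epsilon=R^{-C'}$ with $C'$ large. We conclude that
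$$s_{\min}(H_l(0))\ge R^{-C}. \tag{7}$$

**Step 3: forward features.** We claim that, outside negligible events,
$$\|v^\top\tilde h_l\|\ge e^{-CT}|v|\qquad(v\in\mathbb R^{m+1},\ 1\le l\le L). \tag{8}$$

Fix neuron $j$ of layer $l$. Condition on the other neurons of that layer and on the earlier layers, which we assume satisfy the bounds above. Write $h=h_{l-1}$.

By (5) and (6), the derivative of $h$ at $0$ has a left inverse $E$ of norm at most $R^C$. The map $y(x)=E(h(x)-h(0))$ has derivative $I+O(R^C|x|)$. It therefore has a holomorphic inverse $x(y)$ on a polydisc of radius $R^{-C}$, with $|x(y)|_\infty\le\rho/16$. By Cauchy's estimates, the functionals
$$\Lambda_\alpha F=\partial_y^\alpha F(x(y))\big|_{y=0},\qquad1\le|\alpha|\le k_1,$$
have norm at most $e^{CT}$ on $\mathcal H$.

There are $\binom{k_1+d}{d}-1\ge m$ such functionals, and all annihilate constants. Choose a unit vector $(c_\alpha)$ such that $\Lambda=\sum c_\alpha\Lambda_\alpha$ annihilates the other $m-1$ neurons.

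Let $w$ be the weight vector of neuron $j$, and let $\zeta=\zeta_{l,j}$. Then
$$\Lambda h_{l,j}=p_\zeta(w):=\sum_{s=1}^{k_1}\frac{\sigma^{(s)}(\zeta)}{s!}\,\Lambda\Big[\big(w^\top(h-h(0))\big)^s\Big].$$
This polynomial in $w$ has degree at most $k_1$, and for $t\in\mathbb C^d$,
$$p_\zeta(E^\top t)=\sum_\alpha c_\alpha\,\sigma^{(|\alpha|)}(\zeta)\,t^\alpha.$$
If $\zeta$ satisfies (5), Parseval's identity on $|t_i|=1$ gives a complex $w_*$ with $|w_*|\le R^C$ and $|p_\zeta(w_*)|\ge e^{-CT}$.

Now condition on $\zeta$ as well. The vector $w$ is Gaussian with covariance
$$\tau^2\big(I+h(0)h(0)^\top\big)^{-1}\succeq Q^{-C}I.$$
Its mean has norm at most $Q^C$ for values of $\zeta$ arising in $\mathcal E$. Expand $p_\zeta$ in the orthonormal Hermite polynomials of this Gaussian. There are at most $(m+1)^{k_1}$ of them, and each is bounded by $R^{Ck_1}$ at $w_*$. Thus $\|p_\zeta\|_{L^2}\ge e^{-CT}$.

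The Carbery–Wright inequality with $\eta=Q^{-C}$ now gives $|\Lambda h_{l,j}|\ge e^{-CT}$ outside a negligible event. Since $\Lambda(v^\top\tilde h_l)=v_j\Lambda h_{l,j}$, we obtain $|v_j|\le e^{CT}\|v^\top\tilde h_l\|$ for every $j\le m$. Evaluation at $0$ then bounds $v_{m+1}$, which proves (8).

**Step 4: backpropagated features.** We claim that, outside negligible events,
$$\|u^\top\delta_l\|\ge e^{-CT}|u|\qquad(u\in\mathbb R^m,\ 2\le l\le L). \tag{9}$$

Let $G:u\mapsto u^\top\delta_l$, and put $\epsilon=e^{-C'T}$, with $C'$ to be chosen. For each parameter $\theta$ of layer $l$, fix all other original parameters and apply Lemma A.3 in the variable $\theta-\bar\theta$. The density of $\theta$ is at most $1/\tau$, so
$$\mathbb E[\kappa_\theta\mathbf 1_{\mathcal E}]\le Cm\tau^{-1}\log(Q/\epsilon).$$
By Markov's inequality, outside negligible events, every unit $u$ with $\|Gu\|\le\epsilon$ satisfies
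$$\operatorname{dist}\big((\partial_\theta G)u,\operatorname{ran}G\big)\le Q^C\sqrt\epsilon\qquad\text{for all }\theta\text{ in layer }l. \tag{10}$$
The constant here does not depend on $C'$.

Suppose that such a $u$ exists. By (7), some coordinate $\phi=(H_lu)_j$ has $\|\phi\|\ge|\phi(0)|\ge R^{-C}$. The function $\delta_l$ depends on the parameters of layer $l$ only through $z_l$. Hence the derivatives of $u^\top\delta_l$ in the weights and bias of neuron $j$ are the $m+1$ coordinates of $\phi\,\tilde h_{l-1}$.

Since $\dim\operatorname{ran}G\le m$, there is a unit $v\in\mathbb R^{m+1}$ for which $\phi\,v^\top\tilde h_{l-1}$ is orthogonal to $\operatorname{ran}G$. By (10),
$$\|\phi\,v^\top\tilde h_{l-1}\|\le Q^C\sqrt\epsilon.$$
On the other hand, (8) and Lemma A.2(a) bound this norm below by $e^{-CT}$, again with $C$ independent of $C'$. For large $C'$ this is a contradiction, which proves (9).

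**Step 5: separable kernels.** Take $k\ge k_0$, with the constant in $k_0$ large enough that $k_0\ge C''T/\rho$ for a large $C''$. Then $\dim\mathcal V_k\le k^d+(d+1)m<2k^d$. If $n\le k$, then $\mathcal V_k=\mathbb R^N$ and (2) is trivial. Assume $n>k$.

Let $F$ be either $(u^\top\delta_l)(v^\top\tilde h_{l-1})$ with $2\le l\le L$, or $v^\top\tilde h_L$, where $u$ and $v$ are unit vectors. By (8), (9) and Lemma A.2(a), $F$ is $CT$-controlled. Write $F_X$ for its vector of grid values. Parts (b) and (c) of that lemma give
$$|(I-\Pi_k)F_X|^2\le e^{CT-2c\rho k}|F_X|^2\le N^{-1}e^{-c\rho k}|F_X|^2.$$

Diagonalize the matrices $A_s$ and $B_s$ in (1), as well as the output block. This writes $K_P$ as a nonnegative combination of matrices $F_XF_X^\top$, plus a positive semidefinite first-layer term with range in $\mathcal V_k$. Therefore
$$\operatorname{tr}\big((I-\Pi_k)K_P\big)\le N^{-1}e^{-c\rho k}\operatorname{tr}K_P\le e^{-c\rho k}\lambda_1(K_P).$$
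This is (2). The min–max principle with $k=\lfloor(j/2)^{1/d}\rfloor$ gives the eigenvalue bound and proves (i).

**Step 6: initialization.** With probability $1-Ce^{-cm}$, we have $\|W_1\|,|b_l|\le C\sqrt m$, $\|W_l\|\le C$ for $l\ge2$, and $|\Theta|\le Cm$.

Suppose that the preactivations of the first $l$ layers have imaginary parts at most $1/4$ on $U_{\rho_l}$, where $\rho_l\ge c/\sqrt{\log m}$. Then $|h_l|,|\partial_{x_i}h_l|\le C\sqrt m$ there. Conditionally on these layers, each $z_{l+1,j}(0)$ and each $\partial_{x_i}z_{l+1,j}(x)$ is sub-Gaussian with a constant parameter. The same holds directly for the first layer.

Cauchy's estimates bound the second derivatives by $m^C$ on $U_{\rho_l/2}$. A union bound over a net of polynomial size thus bounds all these variables by $C\sqrt{\log m}$ on $U_{\rho_l/2}$, with failure probability at most $m^{-2}$. Preactivations are real on the cube, so the induction continues with $\rho_{l+1}=c/\sqrt{\log m}$. Hence, with probability at least $1-1/m$, the initialization is $(c/\sqrt{\log m},C\sqrt{\log m})$-regular and has norm at most $Cm$.

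Apply (i) conditionally, with $\gamma=1/m$ and $\tau=m^{-C}$. Adding this noise changes the law of each coordinate by at most $C\tau m^{C_1}$ in total variation. There are $O(m^2)$ coordinates, so the joint law changes by at most $1/m$ when $C$ is large. This proves (ii). ∎

### A.4. Proof of Theorem 3.2

**Theorem A.5 (formal version of Theorem 3.2).** *Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial, and let $X$ consist of any $N$ distinct points. For Lebesgue-almost every $\Theta$:*

*(a) There is a separable $P$ for which $K_P$ is an orthogonal projection of rank $\min(N,m+1)$.*

*(b) There is $S\succ0$, with the eigenvectors of $K$, for which $KS$ is an orthogonal projection of rank at least $\min(N,m^2+1)$.*

*Proof.* We use a polynomial degeneration. Related Jacobian rank arguments appear in work on memorization (Madden, 2024). Minors are analytic in $\Theta$, so it suffices to attain each required rank at one parameter value.

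Choose $b_*$ with $\sigma^{(s)}(b_*)\ne0$ for all $s\ge1$. Some linear function of $h_0$ is injective on $X$. If $t$ is injective on $X$, then so is $\sigma(b_*+\epsilon t)$ for small $\epsilon\ne0$. We can therefore arrange that an affine function $t$ of any prescribed $h_{l-1}$ is injective on $X$.

Give layer $l$ the neurons $\sigma(b_*+j\epsilon t)$, $1\le j\le m$. The constant feature supplies the case $j=0$. Taking finite differences in $j$ shows that the span of $\tilde h_l$ contains functions $p_s$ converging to $t^s$ as $\epsilon\to0$, for $0\le s\le m$.

(a) Take $l=L$. By the Vandermonde determinant, the matrix $\Phi$ with columns $\tilde h_L(x)$ has rank $\min(N,m+1)$ for small $\epsilon$. Use the output block $(\Phi\Phi^\top)^+$ and set all other blocks to zero.

(b) Take $l=L-1$, and set $a_i=1$ and $z_{L,i}=b_*+(i-1)\epsilon'p_m$. Finite differences in $i$ show that the span of $\delta_L$ contains functions converging to $p_m^{\,j}$ as $\epsilon'\to0$, for $0\le j<m$. The row space of $J$ thus contains vectors arbitrarily close to $t^{s+mj}$. These exponents cover $0,\dots,m^2$, so $\operatorname{rank}J\ge\min(N,m^2+1)$ for suitable $\epsilon,\epsilon'$. Let $S$ equal $K^{-1}$ on the range of $K$ and the identity on its kernel. ∎

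**Remark.** The exceptional set in Theorem A.4 cannot be removed. Take $d=L=2$ and $n=m$. Let $m-1$ first-layer neurons depend only on $x_1$, let the last depend only on $x_2$, and feed only the last into the second layer. By the construction above, with small weights, $\tilde h_1$ spans all grid functions of $x_1$ and $\delta_2$ spans all grid functions of $x_2$. Every pixel indicator is then a product, and a single Kronecker block gives $K_P=I$ on $m^2$ pixels.

### A.5. Proof of Theorem 3.3

**Theorem A.6 (formal version of Theorem 3.3).** *Let $\sigma$ be ReLU. Draw hidden weights from $\mathcal N(0,2/\text{fan-in})$, biases from $\mathcal N(0,1)$ and the entries of $a$ from $\mathcal N(0,1/m)$, all independently. Let $N\le m^{C_1}$, with $m$ sufficiently large. With probability at least $1-1/m$, every separable $P$ with $P_l=I\otimes B_l$ for $2\le l\le L$ satisfies*
$$\lambda_j(K_P)\le C(\log m)^{2d+2}(m/j)^{1+1/d}\lambda_1(K_P)\qquad(1\le j\le N).$$

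*Proof.* Each probabilistic estimate below fails with probability at most an arbitrarily large inverse power of $m$. We may therefore impose it at all grid points and all pairs of grid points.

We have $\|W_1\|\le C\sqrt m$ and $\|W_l\|\le C$ for $l\ge2$. Thus $|h_l(x)-h_l(x')|\le C\sqrt m\,|x-x'|$. Biases have bounded density, so, given the earlier layers, a neuron's gate differs at $x$ and $x'$ with probability at most $C|x-x'|$. By Chernoff's bound, at most $C(m|x-x'|+\log m)$ gates differ in each layer.

Given the hidden layers, each entry of $g_l=\partial f/\partial h_l$ is a centered Gaussian of variance at most $C/m$. Hence $|g_l|_\infty^2\le C\log m/m$. Let $D_l$ be the diagonal matrix of gates. We have $\delta_l=D_lg_l$, $g_l=W_{l+1}^\top\delta_{l+1}$ for $l<L$, and $g_L=a$. Backward induction gives
$$|\delta_l(x)-\delta_l(x')|^2\le C(\log m)^2\big(|x-x'|+1/m\big). \tag{11}$$

Next, $\delta_l=M^\top a$ with $M=D_LW_L\cdots W_{l+1}D_l$. We have $\|D_l\|_F^2\ge m/3$ with exponentially high probability. Given a partial product $M'$ and the layers defining it, the squared row norms of the next product $DWM'$ are independent. By symmetry their means are $\|M'\|_F^2/m$, and their second moments are at most $C\|M'\|_F^4/m^2$. The lower-tail bound for sums of nonnegative variables gives $\|DWM'\|_F^2\ge\|M'\|_F^2/2$ with probability $1-e^{-cm}$. Thus $\|M\|_F^2\ge cm$, while $\|M\|\le C$. Gaussian concentration in $a$ yields
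$$|\delta_l(x)|\ge c. \tag{12}$$

Cut the cube into $\ell^d$ equal cells. In each column $\delta_l(x)\otimes B_l^{1/2}\tilde h_{l-1}(x)$ of a middle block of $P^{1/2}J$, replace $\delta_l(x)$ by its value at a fixed grid point of the same cell. Leave the first and output blocks unchanged. The resulting matrix has rank at most $Cm\ell^d$. By (11), (12) and the Eckart–Young theorem,
$$\sum_{i>Cm\ell^d}\lambda_i(K_P)\le\frac{C(\log m)^2}{\ell}\operatorname{tr}K_P \tag{13}$$
for $\ell\le m$. For $\ell>m$ the left side is zero, since $\operatorname{rank}K_P\le Cm^2$.

Taking $\ell=\lceil2C(\log m)^2\rceil$ gives $\operatorname{tr}K_P\le Cm(\log m)^{2d}\lambda_1(K_P)$. For $j$ larger than a sufficiently large multiple of $m$, choose $\ell$ of order $(j/m)^{1/d}$ with $Cm\ell^d\le j/2$. The left side of (13) is then at least $j\lambda_j(K_P)/2$, which proves the claim. For smaller $j$, it follows from $\lambda_j\le\lambda_1$. ∎
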